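# Learning Optimal Self-Confidence Without Ever Seeing the Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents discusses a sequence of issues by French–DeGroot averaging on a fixed strongly connected network. On each issue they start from measurements of a new state of the world. The errors are unbiased, uncorrelated across agents, i.i.d. across issues, and have finite fourth moments. The states are arbitrary and are never revealed. The agents know neither their centralities nor any variance, including their own. We prove that three or more agents can nevertheless learn to estimate optimally by adapting their self-confidence. Each agent observes only how far each completed discussion moved her own opinion, and she is stubborn with vanishing probability. Her mean square error converges almost surely to that of the best linear unbiased estimator. For bounded errors, a tuned version reaches any fixed additive accuracy, on average over issues, within a number of issues logarithmic in the inverse of the smallest centrality. With two agents, or with unknown correlations, even a central observer cannot learn the optimal weights for unrestricted states. Finally, if every agent sees the initial opinions of her neighbors and has at least two of them, a second rule converges to a strict Nash equilibrium of the self-confidence game, using finite discussions and no experiments.

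**Keywords:** Opinion dynamics, wisdom of crowds, learning in games, stochastic approximation.

## 1. Introduction

A crowd can be more accurate than any of its members (Surowiecki, 2004). For unbiased and uncorrelated measurements, the best linear way to pool them is to weight each by its inverse variance. A social network has no reason to produce these weights. In the averaging model of French (1956) and DeGroot (1974), an agent's weight reflects her position, and a few central agents can keep an arbitrarily large crowd from being accurate. See Golub and Jackson (2010) and Tian et al. (2023).

Como et al. (2022) showed that self-confidence can correct this on any strongly connected aperiodic network. In their game, each agent chooses the weight on her own opinion so as to minimize the variance of her final estimate, and the strict Nash equilibria are exactly the profiles that give inverse-variance weights. They pointed out that their adaptation dynamics depend on all centralities and variances, and asked for an efficient distributed algorithm. Como et al. (2025) proved convergence of asynchronous best responses, which depend on the same global quantities.

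In this paper we ask whether a crowd can find the optimum from its own experience, when that experience never includes the right answer. An agent who never sees the truth cannot measure her error. She therefore has less information than in completely uncoupled learning (Foster and Young, 2006), where players observe their own payoffs.

Related adaptation schemes work under other premises. Reflected appraisal (Jia et al., 2015) responds to social power rather than to accuracy. Kar et al. (2013) learn unknown noise statistics from repeated measurements of one fixed parameter. Tian et al. (2026) optimize susceptibilities in a distributed way, taking the agents' biases as known. Husain and Kaiser (2026) adapt weights without ground truth and evaluate the outcome by simulation.

Our main contribution, Theorem 1, is a single rule that learns the optimal weights on every strongly connected network with at least three agents and uncorrelated errors. Its only input is the size of the agent's own change of opinion over a completed discussion. The rule exploits the behavior of the game at full self-confidence: a lone stubborn agent hands her measurement to everybody. Rare stubbornness thus reveals to each agent, on average, the marginal effect of her weight on the collective variance. This signal is shifted by a constant common to all agents, and multiplied by $n-2$.

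Theorem 2 gives a finite-sample bound for bounded errors and tuned parameters. On unweighted undirected networks, $O(\log n)$ issues suffice for any fixed additive accuracy on average. Theorem 3 shows that, with unrestricted states, neither the third agent nor the absence of unknown correlations can be dispensed with. Theorem 4 shows that agents who also see their neighbors' initial opinions can make the self-confidence profile itself converge to a strict Nash equilibrium, apart from sparse experiments when some agent has a single neighbor.

Several ingredients are classical. That three instruments can be calibrated from their differences goes back to Grubbs (1948). The link between an ensemble's error and its members' deviations from the consensus is the ambiguity decomposition of Krogh and Vedelsby (1995). The entropy argument in Section 4.1 is that of the exponentiated gradient method (Kivinen and Warmuth, 1997). Consensus recursions on hidden parameters, driven by instrumental variables, appear in blind sensor calibration (Stanković et al., 2013). What we add is a way to extract the required signals from the discussion itself, with no further communication and no estimate of any centrality.

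Section 2 describes the model. Section 3 states the results and gives an example. Section 4 contains the proofs, and Section 5 lists open questions.

## 2. Problem setup

### 2.1 Notational conventions and graph-theoretic notions

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$th basis vector, $[z]$ for the diagonal matrix with diagonal $z$, and $'$ for transposition. The norm $\|\cdot\|$ is the maximum norm.

The agents form the set $\mathcal V=\{1,\dots,n\}$. The *influence matrix* $P$ is row-stochastic and irreducible, with zero diagonal. Agent $j$ is a *neighbor* of $i$ if $P_{ij}>0$. The *centrality vector* $\pi>0$ is the probability vector with $\pi'P=\pi'$, and $\pi_{\min}$ is its smallest entry.

### 2.2 Opinion consensus dynamics and social power

Given a self-confidence profile $z\in[0,1]^n$, a *discussion* is the recursion
$$x(t+1)=Q(z)x(t),\qquad Q(z)=[z]+(I-[z])P. \tag{1}$$
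Agent $i$ is *stubborn* if $z_i=1$. We use the following standard facts on Markov chains (cf. Como et al., 2022, Proposition 1). All our profiles have positive entries, so $P$ need not be aperiodic.

**Proposition 1.** *For $z\in(0,1]^n$, the powers $Q(z)^t$ converge to a stochastic matrix $H(z)$.*

*(i) If nobody is stubborn, then $H(z)=\mathbf 1\mu'$, where*
$$\mu_i=\frac{\pi_iy_i}{\gamma},\qquad y_i=\frac1{1-z_i},\qquad \gamma=\pi'y. \tag{2}$$

*(ii) Otherwise, $H_{ij}(z)=0$ whenever $j$ is not stubborn. In particular, $H(z)=\mathbf 1e_k'$ if $k$ is the only stubborn agent.*

The vector $\mu$ is the *social power*. We say that an agent *plays* $y_i$ when she chooses $z_i=1-1/y_i$.

### 2.3 Wisdom of agents and estimation without feedback

The agents face issues $s=1,2,\dots$. The discussion of issue $s$ starts from
$$x^s(0)=\theta_s\mathbf 1+\xi^s.$$
Except in Theorem 3, we make the following assumption.

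**Assumption 1.** The vectors $\xi^s$ are i.i.d. with zero mean and finite fourth moments. Their entries are uncorrelated, with variances $\sigma_i^2>0$.

Nothing is assumed about the states $\theta_s$. They may grow arbitrarily and may depend on the errors. In particular, a bias or shock common to all agents can be absorbed into $\theta_s$.

Before each issue, every agent chooses her self-confidence. She may use the issue number, her past observations, and private coins independent of the errors. The discussion lasts $T_s\le\infty$ rounds. Her *final estimate* and her *revision* are
$$\hat x_i^s=x_i^s(T_s),\qquad d_i^s=\hat x_i^s-x_i^s(0).$$

Our rules use only differences of opinions, so the profiles they generate do not depend on the states. Let $\mathcal F_s$ be generated by the errors and coins of the issues before $s$. The *estimation cost* of agent $i$ on issue $s$ is
$$\upsilon_i(s)=\mathbb E\big[(\hat x_i^s-\theta_s)^2\mid\mathcal F_s\big].$$

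Put
$$V_{\min}=\Big(\sum_j\sigma_j^{-2}\Big)^{-1},\qquad \mu_i^*=\frac{V_{\min}}{\sigma_i^2},\qquad \bar\sigma^2=\max_j\sigma_j^2,\qquad \sigma_{\rm tot}^2=\sum_j\sigma_j^2.$$
Whenever $\mathbf 1'\omega=1$,
$$\sum_j\omega_j^2\sigma_j^2=V_{\min}+\sum_j\sigma_j^2(\omega_j-\mu_j^*)^2. \tag{3}$$
Hence $\upsilon_i(s)\ge V_{\min}$. For a profile without stubborn agents, define
$$V=\sum_j\mu_j^2\sigma_j^2,\qquad q_i=\mu_i\sigma_i^2.$$
Here $V$ is the variance of the consensus error, and $q_i$ is the covariance of that error with $\xi_i$. They satisfy
$$\mu'q=V,\qquad (\mu^*)'q=V_{\min}. \tag{4}$$

The profiles with $\mu=\mu^*$ form the segment
$$\mathcal Z^*=\Big\{z:\ z_i=1-\alpha\pi_i\sigma_i^2\ \ \forall i,\quad 0<\alpha\le 1/\max_j\pi_j\sigma_j^2\Big\}.$$
In the *self-confidence game*, each agent minimizes the variance of her limiting opinion. For aperiodic $P$, its Pareto frontier and its set of strict Nash equilibria both equal $\mathcal Z^*$ (Como et al., 2022, Theorem 1). A positive profile in $\mathcal Z^*$ is a strict equilibrium for periodic $P$ too: a unilateral deviation changes the weights, and so raises the cost by (3).

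## 3. Main results

Our first rule groups the issues into *periods*, period $m$ consisting of issues $2m-1$ and $2m$. Discussions run to their limit, $T_s=\infty$. The parameters are step sizes $\eta_m>0$, probabilities $p_m\in(0,1/2]$ and offsets $L_m$, common to all agents.

**Revision rule.** Agent $i$ holds a score $\ell_i(m)$, with $\ell_i(1)=0$. In period $m$ she proceeds as follows.

1. On issue $2m-1$ she plays $y_i(m)=\max\{2,\exp(L_m+\ell_i(m))\}$.
2. On issue $2m$ she is stubborn with probability $p_m$, independently of everything else. Otherwise she plays $y_i(m)$ again.
3. She sets
$$\ell_i(m+1)=\ell_i(m)+\eta_mh_i(m),\qquad h_i(m)=\frac{(1-2p_m)(d_i^{2m-1})^2-(d_i^{2m})^2}{p_m}. \tag{5}$$

She is not told whether anybody else was stubborn.

**Theorem 1.** *Let $n\ge3$, let $P$ be irreducible, and let Assumption 1 hold. Choose $0<\eta_m\le1/m$ such that $\tau_m=\sum_{r<m}\eta_r\to\infty$, and put*
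$$p_m=\tfrac12m^{-1/4},\qquad L_m=\tau_m^2.$$
*Under the revision rule, whatever the states, almost surely the social power of $y(m)$ converges to $\mu^*$ and*
$$\lim_{s\to\infty}\upsilon_i(s)=V_{\min}\qquad\forall i\in\mathcal V.$$

These parameters involve neither $n$, nor $P$, nor the variances.

**Remark 1.** In Theorem 1 the social powers converge, but the self-confidence values tend to $1$. The proof gives $\log y_i(m)\sim\tau_m^2$, a growth that can be made arbitrarily slow by the choice of step sizes. Theorem 4 removes this drift by using more information.

With some knowledge of the scale of the problem, the same rule is fast in large crowds.

**Theorem 2.** *Let $n\ge3$, let $P$ be irreducible, and let Assumption 1 hold with $\|\xi^s\|\le B$ almost surely. Fix $\varepsilon\in(0,1]$ and $\Lambda\ge\log(1/\pi_{\min})$. Run the revision rule for $M=\lceil\Lambda/\varepsilon^4\rceil$ periods with*
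$$p_m=\frac\varepsilon n,\qquad \eta_m=\frac{\varepsilon^3}{4nB^2},\qquad L_m=\log2+\varepsilon^2M.$$
*Then, whatever the states,*
$$\frac1{2M}\sum_{s=1}^{2M}\mathbb E\,\upsilon_i(s)\le V_{\min}+16\,\varepsilon B^2\qquad\forall i\in\mathcal V.$$

**Corollary 1.** *In the setting of Theorem 2, suppose that the agents weight their neighbors equally on a connected undirected graph. With $\Lambda=2\log n$, every agent's average expected cost over the first $2\lceil2\varepsilon^{-4}\log n\rceil$ issues is at most $(1/n+16\varepsilon)B^2$.*

*Proof.* Centralities are proportional to degrees, so $\pi_{\min}\ge n^{-2}$. Also $V_{\min}\le B^2/n$. ∎

The corollary covers the star, whose hub holds half of the social power when all self-confidence values are equal.

The next result shows the limits of learning without feedback. A *central procedure* chooses, for each issue $s$, weights $\omega(s)\in\mathbb R^n$ summing to one. It may use all initial opinions on all earlier issues, together with independent randomization. On a given network, every self-confidence rule defines such a procedure, with $\omega(s)$ the weights in an agent's final estimate.

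**Theorem 3.** *Let $n\ge2$, $u=e_1-e_2$, $\lambda=1/(2n)$, and*
$$\Sigma^\pm=I\pm\lambda(u\mathbf 1'+\mathbf 1u').$$
*Consider the two environments in which $\xi^s\sim N(0,\Sigma^\pm)$ and $\theta_s\sim N(0,s^2)$, all independent. In both, the least variance over weights summing to one is $v=1/n-2\lambda^2$, and it is attained by positive weights. No central procedure satisfies*
$$\frac1N\sum_{s=1}^N\omega(s)'\Sigma^\pm\omega(s)\longrightarrow v\quad\text{in probability} \tag{6}$$
*in both environments.*

For $n=2$ the matrices $\Sigma^\pm$ are diagonal. Thus, under Assumption 1 and with unrestricted states, a rule that always learns the optimum exists **if and only if $n\ge3$**. For $n\ge3$, Theorem 3 shows that unknown correlations cannot be allowed in general.

**Remark 2.** The growth of the states matters in Theorem 3. For bounded states independent of the errors, minimizing the cost amounts to minimizing the observable mean square of the consensus, as in adaptive beamforming (Frost, 1972). Our positive results do not rely on this.

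Now suppose that each agent also sees her neighbors' initial opinions and knows her own row of $P$. If $i$ has at least two neighbors, fix for each neighbor $j$ another neighbor $k(i,j)\ne j$ of $i$, and put
$$g_i^s=\sum_{j:P_{ij}>0}P_{ij}\big(x_j^s(0)-x_i^s(0)\big)\big(\hat x_i^s-x_{k(i,j)}^s(0)\big). \tag{7}$$
The term for $j$ is positive when the outcome, measured from a third agent's opinion, lies in the direction leading from $i$'s opinion to $j$'s.

**Neighbor rule.** Start from any deterministic values $y_i(1)\ge2$ and set
$$y_i(m+1)=\max\{2,\ y_i(m)+\eta_mg_i(m)\},\qquad \eta_m=\frac{\log(m+1)}m. \tag{8}$$

In the *passive version*, the agents play $y(s)$ on issue $s$, use $g_i(s)=g_i^s$, and stop the discussion after $T_s=\lceil\log^4(s+1)\rceil$ rounds.

The *version with experiments* accommodates agents with a single neighbor. Discussions run to their limit, and the $m$th update takes place after issue $m^2+1$. On that issue each agent is independently stubborn with probability $1/2$. In all other cases she plays her current $y_i$. With $s=m^2$, an agent with at least two neighbors uses $g_i(m)=g_i^s$. An agent whose only neighbor is $j$ uses
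$$g_i(m)=b_i^sd_i^s+(b_i^s)^2-4\,b_i^{s+1}d_i^{s+1},\qquad b_i^s=x_j^s(0)-x_i^s(0). \tag{9}$$

**Theorem 4.** *Let $n\ge3$, let $P$ be irreducible, and let Assumption 1 hold. Whatever the states, the following statements hold almost surely.*

*(i) If every agent has at least two neighbors, then under the passive version the self-confidence profile converges to a strict Nash equilibrium in $\mathcal Z^*$, and*
$$\upsilon_i(s)-V_{\min}=O\big(s^{-1}\log^4s\big)\qquad\forall i\in\mathcal V.$$
*The implied constant is random and depends on the instance.*

*(ii) With no condition on the number of neighbors, under the version with experiments the profile played outside the issues $m^2+1$ converges to a strict Nash equilibrium in $\mathcal Z^*$.*

### 3.1 Numerical example

The following example explains why the revision rule experiments. Take three agents with Gaussian errors and $z=\frac12\mathbf 1$. When nobody is stubborn, the revision of agent $i$ has variance $\sigma_i^2-2q_i+V$.

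In a first crowd, all off-diagonal entries of $P$ equal $1/2$ and all variances equal $3/2$. The profile is optimal, and every revision has law $N(0,1)$.

In a second crowd,
$$P=\begin{bmatrix}0&3/4&1/4\\3/4&0&1/4\\1/2&1/2&0\end{bmatrix},\qquad (\sigma_1^2,\sigma_2^2,\sigma_3^2)=\Big(\frac{15}8,\frac{15}8,\frac58\Big).$$
Here $\mu=(2/5,2/5,1/5)$ and $q=(3/4,3/4,1/8)$, so $V=5/8$, whereas $V_{\min}=3/8$. Yet every revision again has law $N(0,1)$.

As long as the profile stays fixed, no agent can tell from her revisions which crowd she belongs to. With experiments, Lemma 1 below shows that in the second crowd the mean of $h_3$ exceeds those of $h_1$ and $h_2$ by $5/4+O(p_m)$. The underweighted agent's score therefore gains on the others.

## 4. Proofs

Throughout, $C$ and $c$ denote positive deterministic constants that may depend on the instance and change from line to line.

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $X_m,A_m,B_m,D_m$ be nonnegative and adapted to a filtration $(\mathcal G_m)$, with
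$$\mathbb E[X_{m+1}\mid\mathcal G_m]\le(1+A_m)X_m+B_m-D_m.$$
If $\sum A_m$ and $\sum B_m$ are almost surely finite, then almost surely $X_m$ has a finite limit and $\sum D_m<\infty$.

### 4.1 The revision rule and its properties

In this subsection $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal F_{2m-1}]$. The quantities $\mu(m)$, $q(m)$ and $V_m$ refer to the profile $y(m)$. We omit the index $m$ when it is fixed.

**Lemma 1.** *In every period,*
$$\mathbb E_mh_i=(n-2)(V-2q_i)-\sigma_{\rm tot}^2+r_i,\qquad |r_i|\le2n^2\bar\sigma^2p, \tag{10}$$
*and*
$$\|h\|\le\frac4p\max\{\|\xi^{2m-1}\|^2,\|\xi^{2m}\|^2\}. \tag{11}$$

*Proof.* A revision is the difference between a convex combination of the errors and one of them. Its square lies in $[0,4\|\xi\|^2]$, which gives (11). Given the profile, its mean square is at most $2\bar\sigma^2$.

When nobody is stubborn, the mean square revision of agent $i$ is
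$$D_i=\mathbb E_m\big(\mu'\xi^{2m-1}-\xi_i^{2m-1}\big)^2=\sigma_i^2-2q_i+V.$$
When $k$ alone is stubborn, it is $\sigma_i^2+\sigma_k^2$ if $k\ne i$, and $0$ if $k=i$. The sum of these values over $k$ is
$$G_i=(n-2)\sigma_i^2+\sigma_{\rm tot}^2\le2n\bar\sigma^2.$$
Two or more agents are stubborn with probability at most $n^2p^2/2$. Hence
$$\mathbb E_m(d_i^{2m})^2=(1-p)^nD_i+p(1-p)^{n-1}G_i+\rho_i,\qquad 0\le\rho_i\le n^2p^2\bar\sigma^2.$$
We have
$$0\le(1-p)^n-(1-np)\le n^2p^2/2,\qquad -np^2\le p(1-p)^{n-1}-p\le0.$$
Therefore
$$\big|\mathbb E_m(d_i^{2m})^2-(1-np)D_i-pG_i\big|\le2n^2p^2\bar\sigma^2.$$
Substitution in (5) gives $\mathbb E_mh_i=(n-2)D_i-G_i+r_i$, which is (10). ∎

The agent's unknown variance has cancelled in (10), except through $q_i$. Terms common to all agents do not change the ratios of the numbers $e^{\ell_i}$. Accordingly, define
$$\nu_i(m)=\frac{\pi_ie^{\ell_i(m)}}{\sum_j\pi_je^{\ell_j(m)}},\qquad K_m=\sum_i\mu_i^*\log\frac{\mu_i^*}{\nu_i(m)}\ge0.$$
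Let $\Omega_m$ be the event that $L_m+\ell_i(m)\ge\log2$ for all $i$. It belongs to $\mathcal F_{2m-1}$, and on it $\mu(m)=\nu(m)$ by (2).

**Lemma 2.** *In every period,*
$$K_{m+1}\le K_m+\eta(\nu-\mu^*)'h+\tfrac12\eta^2\|h\|^2. \tag{12}$$
*On $\Omega_m$,*
$$(\nu-\mu^*)'\mathbb E_mh\le-2(n-2)(V_m-V_{\min})+4n^2\bar\sigma^2p. \tag{13}$$

*Proof.* By (5),
$$K_{m+1}-K_m=\log\sum_i\nu_ie^{\eta h_i}-\eta(\mu^*)'h.$$
Hoeffding's lemma states that $\log\mathbb Ee^X\le\mathbb EX+a^2/2$ if $|X|\le a$. Applying it to $\eta h_i$, with $i$ drawn from $\nu$, gives (12).

On $\Omega_m$ we have $\nu=\mu$. The entries of $\mu-\mu^*$ sum to zero, and their absolute values sum to at most $2$. So (10) yields
$$(\mu-\mu^*)'\mathbb E_mh\le-2(n-2)(\mu-\mu^*)'q+4n^2\bar\sigma^2p.$$
Now (4) gives (13). ∎

Somebody is stubborn on issue $2m$ with probability at most $np_m$, and no convex combination of the errors has variance above $\bar\sigma^2$. Thus
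$$\upsilon_i(2m-1)=V_m,\qquad \upsilon_i(2m)\le V_m+np_m\bar\sigma^2. \tag{14}$$

**Proof of Theorem 1.** The parameters satisfy
$$\sum_m\eta_mp_m<\infty,\qquad \sum_m\eta_m^2/p_m^2<\infty.$$
By Lemma 1 and the fourth moment assumption, $\|\mathbb E_mh(m)\|\le C$ and $\mathbb E_m\|h(m)\|^2\le C/p_m^2$.

The martingale $\sum_{r<m}\eta_r\big(h_i(r)-\mathbb E_rh_i(r)\big)$ is therefore bounded in $L^2$, and it converges almost surely. It follows that $\ell_i(m)=O(\tau_m)$ almost surely. Since $L_m=\tau_m^2$ and $\tau_m\to\infty$, almost surely $\Omega_m$ holds for all large $m$, and $\log y_i(m)\sim\tau_m^2$.

Let $\chi_m$ be the indicator of $\Omega_m$. Lemma 2 gives
$$\mathbb E_mK_{m+1}\le K_m-2(n-2)\eta_m\chi_m(V_m-V_{\min})+C\Big(\eta_mp_m+\frac{\eta_m^2}{p_m^2}+\eta_m(1-\chi_m)\Big).$$
The last term is adapted and almost surely summable. By the Robbins–Siegmund theorem, almost surely $K_m$ converges and, because $n\ge3$,
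$$\sum_m\eta_m(V_m-V_{\min})<\infty.$$

As $\sum\eta_m=\infty$, we have $V_m\to V_{\min}$ along a subsequence. By (3), along this subsequence $\nu(m)\to\mu^*$, and so $K_m\to0$. Since $K_m$ converges, its limit is $0$. Pinsker's inequality then gives $\nu(m)\to\mu^*$ along the whole sequence. Hence $\mu(m)\to\mu^*$ and $V_m\to V_{\min}$. The claim on the costs follows from (14) and $p_m\to0$. ∎

**Proof of Theorem 2.** By (11), $\eta\|h(m)\|\le4\eta B^2/p=\varepsilon^2$. Hence $|\ell_i(m)|\le\varepsilon^2M$, and $\Omega_m$ holds for every $m\le M$.

Since $\bar\sigma^2\le B^2$, we also have $4n^2\bar\sigma^2p\eta\le\varepsilon^4$. Lemma 2 therefore gives
$$2(n-2)\eta\,\mathbb E(V_m-V_{\min})\le\mathbb EK_m-\mathbb EK_{m+1}+\tfrac32\varepsilon^4.$$
Now $\nu(1)=\pi$, so $K_1\le\log(1/\pi_{\min})\le\varepsilon^4M$. Moreover $n-2\ge n/3$, so $2(n-2)\eta\ge\varepsilon^3/(6B^2)$. Summing over $m$,
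$$\frac1M\sum_{m=1}^M\mathbb E(V_m-V_{\min})\le\frac{6B^2}{\varepsilon^3}\cdot\frac52\varepsilon^4=15\,\varepsilon B^2.$$
By (14), the experiments add at most $npB^2/2=\varepsilon B^2/2$ to the average cost. ∎

### 4.2 The obstruction to learning

**Proof of Theorem 3.** The eigenvalues of $\Sigma^\pm$ belong to $\{1,\,1-(2n)^{-1/2},\,1+(2n)^{-1/2}\}$, so they are at least $1/2$. The positive probability vectors $\mu^\pm=\mathbf 1/n\mp\lambda u$ satisfy $\Sigma^\pm\mu^\pm=v\mathbf 1$. Hence, whenever $\mathbf 1'\omega=1$,
$$\omega'\Sigma^\pm\omega-v=(\omega-\mu^\pm)'\Sigma^\pm(\omega-\mu^\pm)\ge\tfrac12\|\omega-\mu^\pm\|^2. \tag{15}$$
This proves the claim about $v$.

Let $\Pi=I-\mathbf 1\mathbf 1'/n$ and $x=x^s(0)$. In both environments $\Pi x\sim N(0,\Pi)$, and $u'x$ is a function of $\Pi x$ with variance $2$. Since $\Pi\Sigma^\pm\mu^\pm=0$, the variable $(\mu^\pm)'x$ is independent of $\Pi x$ in environment $\pm$. Its law is $N(0,s^2+v)$. Consequently, given $\Pi x$,
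$$\mathbf 1'x/n\sim N(\pm\lambda u'x,\ s^2+v).$$
The relative entropy between the two laws of $x^s(0)$ is therefore
$$\frac{\mathbb E(2\lambda u'x)^2}{2(s^2+v)}=\frac{4\lambda^2}{s^2+v}.$$

Let $\mathbb P^\pm$ be the joint law of all initial opinions and of the procedure's randomization. Relative entropy is additive over independent components, and the terms above are summable in $s$. So $\mathbb P^+$ has finite relative entropy with respect to $\mathbb P^-$, and is absolutely continuous with respect to it.

Suppose that (6) holds in both environments. By (15) and convexity, $N^{-1}\sum_{s\le N}\omega(s)$ converges to $\mu^\pm$ in $\mathbb P^\pm$-probability. By absolute continuity, it also converges to $\mu^-$ in $\mathbb P^+$-probability. This contradicts $\mu^+\ne\mu^-$. ∎

### 4.3 Convergence to strict Nash equilibria

A profile without stubborn agents is optimal exactly when all the $q_i$ coincide. We shall see that, on average, the neighbor rule drives these unobserved quantities to agreement.

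For $f\in\mathbb R^n$, let
$$\mathcal D(f)=\frac12\sum_{i,j}\pi_iP_{ij}(f_i-f_j)^2.$$
Irreducibility and the Cauchy–Schwarz inequality along paths give a constant $R$, depending only on $P$, such that
$$\max_{i,j}(f_i-f_j)^2\le R\,\mathcal D(f). \tag{16}$$
For every real $\beta$,
$$\sum_{i,j}\pi_iP_{ij}(f_i-\beta)(f_j-f_i)=-\mathcal D(f). \tag{17}$$
Indeed, $2(f_i-\beta)(f_j-f_i)=(f_j-\beta)^2-(f_i-\beta)^2-(f_j-f_i)^2$, and the first two terms cancel in the sum because $\pi'P=\pi'$.

**Lemma 3.** *Let $y(m)$ follow (8), with $g(m)$ measurable with respect to $\mathcal G_{m+1}$ for a filtration $(\mathcal G_m)$. Let $q(m)$ and $V_m$ refer to $y(m)$. Suppose that $\mathbb E[\|g(m)\|^2\mid\mathcal G_m]\le C$ and that, for some constants $\kappa_i>0$,*
$$\Big|\mathbb E[g_i(m)\mid\mathcal G_m]-\kappa_i\sum_jP_{ij}\big(q_j(m)-q_i(m)\big)\Big|\le\delta_m\qquad\forall i\in\mathcal V, \tag{18}$$
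*where $\delta_m$ is adapted and almost surely $O(1/m)$. Then, almost surely, the self-confidence profile converges to a positive point of $\mathcal Z^*$, and $V_m-V_{\min}=O(m^{-1}\log^4m)$.*

*Proof.* Put $\gamma_m=\pi'y(m)$ and
$$w_i(m)=\pi_i\sigma_i^2y_i(m)=\gamma_mq_i(m),\qquad \beta_*=2\max_i\pi_i\sigma_i^2.$$
For $\beta\ge\beta_*$ define
$$W_\beta(m)=\sum_i\frac{(w_i(m)-\beta)^2}{\kappa_i\sigma_i^2}.$$

*Step 1: one-step inequality.* The maximum in (8) projects $w_i$ onto $[2\pi_i\sigma_i^2,\infty)$. This interval contains $\beta$, so the projection does not increase $|w_i-\beta|$. Thus
$$W_\beta(m+1)\le W_\beta(m)+2\eta_m\sum_i\frac{\pi_i}{\kappa_i}\big(w_i(m)-\beta\big)g_i(m)+C\eta_m^2\|g(m)\|^2.$$
Take conditional expectations, and use (17), (18) and $|w_i-\beta|\le C(1+W_\beta)$. We obtain
$$\mathbb E[W_\beta(m+1)\mid\mathcal G_m]\le(1+C\eta_m\delta_m)W_\beta(m)-\frac{2\eta_m}{\gamma_m}\mathcal D(w(m))+C(\eta_m\delta_m+\eta_m^2). \tag{19}$$
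The constant does not depend on $\beta$, and $\beta$ may be $\mathcal G_m$-measurable.

Both $\eta_m\delta_m$ and $\eta_m^2$ are almost surely summable. By the Robbins–Siegmund theorem, $W_{\beta_*}(m)$ converges almost surely. In particular, $w(m)$ and $\gamma_m$ are almost surely bounded.

*Step 2: rate.* Let $W(m)=\min_{\beta\ge\beta_*}W_\beta(m)$. Since all $y_i\ge2$, we have $\max_iw_i\ge\beta_*$. Taking $\beta=\max_iw_i$ and using (16) gives $W(m)\le C\,\mathcal D(w(m))$. Applying (19) with the minimizing $\beta$, we get
$$\mathbb E[W(m+1)\mid\mathcal G_m]\le\exp\Big(C\eta_m\delta_m-\frac{c\,\eta_m}{\gamma_m}\Big)W(m)+C(\eta_m\delta_m+\eta_m^2).$$
Let $a_m=m/\log^4(m+1)$ and $X_m=a_mW(m)$. Since $a_{m+1}\le e^{1/m}a_m$,
$$\mathbb E[X_{m+1}\mid\mathcal G_m]\le e^{\phi_m}X_m+Ca_{m+1}(\eta_m\delta_m+\eta_m^2),\qquad \phi_m=\frac1m+C\eta_m\delta_m-\frac{c\,\eta_m}{\gamma_m}.$$

Almost surely, $\gamma_m$ is bounded and $\delta_m\to0$, while $m\eta_m\to\infty$. Hence $\phi_m<0$ for all large $m$, and the adapted sequence $\max\{e^{\phi_m}-1,0\}$ is summable. The additive term is $O(1/(m\log^2m))$, so it is summable too. By the Robbins–Siegmund theorem, $X_m$ converges almost surely. Thus $W(m)=O(m^{-1}\log^4m)$.

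By (4), $V_{\min}$ is the mean of the $q_i$ with weights proportional to $\sigma_i^{-2}$. Together with (3) and $\gamma_m\ge2$, this gives, for every $\beta\ge\beta_*$,
$$V_m-V_{\min}=\sum_i\frac{(q_i-V_{\min})^2}{\sigma_i^2}\le\sum_i\frac{(q_i-\beta/\gamma_m)^2}{\sigma_i^2}\le C\,W_\beta(m).$$
The stated rate follows.

*Step 3: convergence.* Since $W(m)\to0$, every limit point of the bounded sequence $w(m)$ has the form $\beta\mathbf 1$ with $\beta\ge\beta_*$. At such a point,
$$\lim_mW_{\beta_*}(m)=(\beta-\beta_*)^2\sum_i\frac1{\kappa_i\sigma_i^2}.$$
This determines $\beta$, so $w(m)$ converges. The limit profile has $z_i=1-\pi_i\sigma_i^2/\beta\ge1/2$ and belongs to $\mathcal Z^*$. ∎

To handle finite discussions, we use the standard variance contraction argument for lazy chains, keeping track of the dependence on the profile.

**Lemma 4.** *If $2\le y_i<\infty$ for all $i$, then $Q=Q(z)$ satisfies*
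$$\big((Q^T)_{ij}-\mu_j\big)^2\le\frac\gamma{\pi_{\min}}\exp\Big(-\frac T{R\gamma}\Big)\qquad\forall i,j\in\mathcal V,\ T\ge0.$$

*Proof.* Write $\|f\|_\mu^2=\sum_i\mu_if_i^2$. We have $\mu'Q=\mu'$, $Q_{ii}\ge1/2$, and $\mu_iQ_{ij}=\pi_iP_{ij}/\gamma$ for $j\ne i$. Therefore
$$\|f\|_\mu^2-\|Qf\|_\mu^2=\frac12\sum_{i,j,k}\mu_iQ_{ij}Q_{ik}(f_j-f_k)^2\ge\sum_{i\ne j}\mu_iQ_{ii}Q_{ij}(f_j-f_i)^2\ge\frac{\mathcal D(f)}\gamma.$$
If $\mu'f=0$, then $\mu'Qf=0$, and $\|f\|_\mu^2\le R\,\mathcal D(f)$ by (16). Iterating gives $\|Q^Tf\|_\mu^2\le e^{-T/(R\gamma)}\|f\|_\mu^2$. Apply this to $f=e_j-\mu_j\mathbf 1$, for which $\|f\|_\mu\le1$, and use $\mu_i\ge\pi_{\min}/\gamma$. ∎

**Proof of Theorem 4.** Consider an issue $s$ with no stubborn agents, and an agent $i$ with at least two neighbors. The agents $i$, $j$ and $k(i,j)$ are distinct, so $\xi_{k(i,j)}$ is uncorrelated with $\xi_j-\xi_i$. Hence
$$\mathbb E[g_i^s\mid\mathcal F_s]=\sum_jP_{ij}\big((Q^{T_s})_{ij}\sigma_j^2-(Q^{T_s})_{ii}\sigma_i^2\big),\qquad |g_i^s|\le4\|\xi^s\|^2. \tag{20}$$
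For $T_s=\infty$, the expectation equals $\sum_jP_{ij}(q_j-q_i)$.

(i) Let $\Delta_s=\max_{i,j}|(Q^{T_s})_{ij}-\mu_j|$, computed at $y(s)$. By (20), condition (18) holds with $\mathcal G_s=\mathcal F_s$, $\kappa_i=1$ and $\delta_s=2\bar\sigma^2\Delta_s$, and so does the second moment bound.

It remains to bound $\Delta_s$. By (8) and (20),
$$\gamma_s\le\gamma_1+4\sum_{r<s}\eta_r\|\xi^r\|^2.$$
The series $\sum_r\eta_r\|\xi^r\|^2/\log^3(r+1)$ has finite expectation. Kronecker's lemma thus gives $\gamma_s=o(\log^3s)$ almost surely. It follows that $T_s/(\gamma_s\log s)\to\infty$, and Lemma 4 yields $\Delta_s=O(1/s)$ almost surely.

Lemma 3 now gives convergence of the profile and the rate for $V_s$. The rate for the costs follows from
$$\upsilon_i(s)=\sum_j(Q^{T_s})_{ij}^2\sigma_j^2\le V_s+2n\bar\sigma^2\Delta_s.$$

(ii) Take $\mathcal G_m=\mathcal F_{m^2}$ and $s=m^2$. All expectations below are conditional on $\mathcal G_m$. By (20), agents with at least two neighbors satisfy (18) with $\kappa_i=1$ and no error.

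Let $i$ have a single neighbor $j$. On issue $s$,
$$\mathbb E[b_i^sd_i^s]=\sigma_i^2+q_j-q_i,\qquad \mathbb E[(b_i^s)^2]=\sigma_i^2+\sigma_j^2.$$
On issue $s+1$, we condition on the set of stubborn agents and distinguish four cases.

- Agent $i$ is stubborn. Then $d_i^{s+1}=0$.
- Agent $j$ is stubborn and $i$ is not, which has probability $1/4$. Then $i$ ends with $j$'s opinion, and $b_i^{s+1}d_i^{s+1}$ has mean $\sigma_i^2+\sigma_j^2$.
- Nobody is stubborn, which has probability $2^{-n}$. The mean is $\sigma_i^2+q_j-q_i$.
- Somebody is stubborn, but neither $i$ nor $j$, which has probability $1/4-2^{-n}$. By Proposition 1(ii), the final error of $i$ is uncorrelated with $\xi_i$ and $\xi_j$. The mean is $\sigma_i^2$.

Adding these contributions,
$$4\,\mathbb E[b_i^{s+1}d_i^{s+1}]=2\sigma_i^2+\sigma_j^2+2^{2-n}(q_j-q_i).$$
Substitution in (9) gives
$$\mathbb E[g_i(m)]=(1-2^{2-n})(q_j-q_i).$$
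Since $P_{ij}=1$, condition (18) holds with no error and $\kappa_i=1-2^{2-n}$, which is positive for $n\ge3$. The second moment bound follows from Assumption 1, and Lemma 3 completes the proof. ∎

## 5. Future works

Three questions remain open here. First, the revision rule attains the optimal cost but lets self-confidence drift to $1$. We do not know whether an equally simple rule, based on own revisions alone, converges to a single equilibrium. Second, we have no lower bound matching Theorem 2, in either $\varepsilon$ or $\pi_{\min}$. Third, Theorem 3 excludes arbitrary correlations but not known sparse patterns of them. It would be useful to identify the patterns under which a local rule still finds the best attainable weights.

## References

Como, G., Fagnani, F., and Proskurnikov, A.V. (2022). Reaching optimal distributed estimation through myopic self-confidence adaptation. arXiv:2207.01384.

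Como, G., Fagnani, F., and Proskurnikov, A.V. (2025). Wisdom of crowds through myopic self-confidence adaptation. arXiv:2506.18195.

DeGroot, M.H. (1974). Reaching a consensus. *Journal of the American Statistical Association*, 69, 118–121.

Foster, D.P. and Young, H.P. (2006). Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1, 341–367.

French, J.R.P. (1956). A formal theory of social power. *Psychological Review*, 63, 181–194.

Frost, O.L. (1972). An algorithm for linearly constrained adaptive array processing. *Proceedings of the IEEE*, 60, 926–935.

Golub, B. and Jackson, M.O. (2010). Naïve learning in social networks and the wisdom of crowds. *American Economic Journal: Microeconomics*, 2, 112–149.

Grubbs, F.E. (1948). On estimating precision of measuring instruments and product variability. *Journal of the American Statistical Association*, 43, 243–264.

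Husain, M.N. and Kaiser, T.K. (2026). DGF-Asym: adaptive peer weighting for collective estimation under noisy and faulty sensing. arXiv:2611.22532.

Jia, P., MirTabatabaei, A., Friedkin, N.E., and Bullo, F. (2015). Opinion dynamics and the evolution of social power in influence networks. *SIAM Review*, 57, 367–397.

Kar, S., Moura, J.M.F., and Poor, H.V. (2013). Distributed linear parameter estimation: asymptotically efficient adaptive strategies. *SIAM Journal on Control and Optimization*, 51. arXiv:1109.4960.

Kivinen, J. and Warmuth, M.K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1–63.

Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *Advances in Neural Information Processing Systems*, 7, 231–238.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

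Stanković, M.S., Stanković, S.S., and Johansson, K.H. (2013). Distributed blind calibration via output synchronization in lossy sensor networks. arXiv:1307.6982.

Surowiecki, J. (2004). *The Wisdom of Crowds*. Doubleday.

Tian, Y., Sheng, A., Fontan, A., Wang, L., and Johansson, K.H. (2026). Susceptibility optimization for wisdom of crowds: a social power reformulation and realization framework. arXiv:2611.03240.

Tian, Y., Wang, L., and Bullo, F. (2023). How social influence affects the wisdom of crowds in influence networks. *SIAM Journal on Control and Optimization*, 61. arXiv:2204.13610.
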